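\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Maximum Modulus, Algebraic Condition Number\\ and Fourier Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fast Fourier Transform computes the normalized Fourier transform of order
$n$ in $O(n\log n)$ steps. Ailon proved in 2016 that an in-place algorithm
built from $2\times2$ orthogonal gates and multiplications by constants needs
$\Omega(n\log n/\sqrt\kappa)$ steps if its algebraic condition number is at
most $\kappa$. His proof follows a quasi-entropy of polynomial matrices under
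two specially designed preconditioners.

We prove the same theorem, in the same model, in about a page. The only tool is
the maximum modulus principle, and there is no entropy and no preconditioning.
For $n\ge4$ a power of two, the proof shows that at least
$n\log_2(n/2)/(5\sqrt\kappa)$ orthogonal gates are needed. As $n$ grows, the
constant $5$ can be replaced by $2+o(1)$, which is optimal for the
Walsh--Hadamard transform when $\kappa=1$.
\end{abstract}

\section{Introduction}

The normalized discrete Fourier transform (DFT) of order $N$ is the unitary
matrix with entries $N^{-1/2}e^{-2\pi\iota k\ell/N}$, where $\iota^2=-1$.
Cooley and Tukey \cite{CT} showed how to apply it to a vector in $O(N\log N)$
operations. Whether one can do better depends on the operations allowed.

Morgenstern \cite{Mor} proved a matching lower bound for the unnormalized
transform when all constants are bounded. His argument measures the growth of
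determinants, so it says nothing about the normalized transform. Ailon
\cite{Ail13} treated the normalized transform by means of matrix entropy, and
proved that $\Omega(n\log n)$ in-place $2\times2$ unitary gates are necessary
in dimension $n$. He then admitted multiplications by constants, and obtained
$\Omega(n\log n/\kappa)$ when all intermediate matrices have condition number
at most $\kappa$ \cite{AilWC}; see also \cite{Ail15}. In \cite{Ail16} he
introduced the \emph{algebraic} condition number, which is at least the
ordinary one, and proved the bound $\Omega(n\log n/\sqrt\kappa)$ in terms of it.
That theorem is the subject of this note.

Some restriction on the algorithm is now known to be necessary, since
unrestricted linear circuits can beat the FFT by a power of $\log n$
\cite{OAI}. Later work of OpenAI and of Alman places the unrestricted
complexity at $\Theta(n\sqrt{\log n})$; see the account in
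\cite[Section~14.3]{Ye}. The unrestricted lower bound implies the bound of
\cite{Ail16} only when $\kappa=\Omega(\log n)$.

\subsection{Our Contribution}

We give a short, self-contained proof of the main theorem of \cite{Ail16}
(Theorem~9 there, Theorem~\ref{thm:main} here). The original proof, the only
earlier one we know of, extends quasi-entropy to polynomial matrices, bounds its
change under a rotation, builds two preconditioners, and estimates their row
norms and the initial and final potentials. We replace all of this by two
statements about one linear function of a matrix, its inner product with the
Fourier matrix $F$.
\begin{enumerate}
\item A product of $r$ rotations and any number of diagonal unitary matrices has
inner product $O(\sqrt n+r/\log n)$ with $F$ (Lemma~\ref{lem:corr}).
\item If an algebraically $\kappa$-well conditioned in-place algorithm computes
$F$, then changing its constants into phases loses a factor of at most
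$\sqrt\kappa$ in this inner product, for suitable phases
(Section~\ref{sec:proof}).
\end{enumerate}
Since $F$ has inner product $n$ with itself, the theorem follows. The constants
become explicit, but the order of the dependence on $\kappa$ is not improved.

Several ingredients come from earlier work. The substitution of monomials for
constants is from \cite{Ail16}, where the maximum modulus principle serves to
compare the two condition numbers. Running an algorithm with reciprocal
constants is from \cite{AilWC}. Ailon and Yehuda \cite[Claim~1.3]{AY} proved, by
quasi-entropy, a bound linear in the size of a Fourier component, which is a
relative of Lemma~\ref{lem:corr}. Multiplying both outputs of each rotation by a
complex variable, at a cost of two per gate on the unit circle, appears in
\cite[Section~3]{Ail26}. There it is combined with path counting and spectral
arguments to study a different target matrix. Finally, interpolation between an
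$\ell_2$ bound and an $\ell_1$ bound is the classical idea behind the three
circles theorem and the Hausdorff--Young inequality. What we add is the
application of this interpolation to the derivative in the gate variable, and
the direct reduction in the second step.

\section{Fourier Transform Types}

Let $n\ge4$ be a power of two. As in \cite{Ail16}, $F$ is either the normalized
Walsh--Hadamard matrix of order $n$, with entries $\pm n^{-1/2}$, or the real
$n\times n$ representation of the DFT of order $n/2$. Put
\[
\lambda=\log_2(n/2),\qquad \mu=\sqrt{2/n}=2^{-\lambda/2}.
\]
Thus $\lambda$ is a positive integer and $\mu<1$. We use only two facts about
$F$: it is real orthogonal, and its entries have absolute value at most $\mu$.
They give, for all $x,y\in\C^n$,
\begin{equation}\label{eq:two}
|x^TFy|\le\|x\|_2\|y\|_2
\qquad\text{and}\qquad
|x^TFy|\le\mu\,\|x\|_1\|y\|_1 .
\end{equation}

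\section{Computational Model and Notation}

An in-place algorithm $\A$ is a sequence of $m$ gates acting on $\R^n$. A
\emph{rotation gate} applies a real orthogonal $2\times2$ matrix, possibly a
reflection, to two coordinates. A \emph{constant gate} multiplies one coordinate
by a positive real number. Let $M^{(t)}$ be the matrix of the first $t$ gates.
The algorithm \emph{computes} $M^{(m)}$.

We write $\ip XF=\sum_{i,j}X_{ij}F_{ij}$, so that $\ip FF=n$ and
$\ip{xy^T}F=x^TFy$. The standard basis vectors are $e_1,\dots,e_n$, and $X^{-T}$
is the inverse transpose of $X$. The maximum modulus principle is used in the
following form: a function holomorphic on a neighborhood of a closed disk or
annulus attains its largest modulus over that set on the boundary.

\section{Constant Gates as Monomials}

We recall Definitions~6 and~16 of \cite{Ail16}. For $0<\Delta<1$, call $\A$
\emph{$\Delta$-integral} if each of its constants has the form $\Delta^k$ with
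$k$ an integer. Replacing each such constant by $z^k$ turns $M^{(t)}$ into a
matrix $M^{(t)}[z]$ of Laurent polynomials. Let $v_t$ and $d_t$ be the least and
the greatest exponent of $z$ that occur in this matrix.

\begin{definition}\label{def:cond}
A $\Delta$-integral algorithm is \emph{algebraically $\kappa$-well conditioned}
if $\Delta^{v_t-d_t}\le\kappa$ for all $t$.

For a general algorithm $\A$ and a sequence $\Delta_q\uparrow1$, let $\A_q$ be
the $\Delta_q$-integral algorithm obtained by rounding each constant $c$ to
$\Delta_q^{\lceil\log_{\Delta_q}c\rceil}$. Then $\A$ is algebraically
$\kappa$-well conditioned if, for some such sequence, each $\A_q$ is
algebraically $\kappa_q$-well conditioned, where $\kappa_q\to\kappa$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $n\ge4$ be a power of two. Suppose that an algebraically $\kappa$-well
conditioned in-place algorithm computes $F$ with $m$ gates, of which $r$ are
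rotations. Then
\[
m\;\ge\;r\;\ge\;\frac{n\log_2(n/2)}{(2+2\lambda\mu)\sqrt\kappa}
\;\ge\;\frac{n\log_2(n/2)}{5\sqrt\kappa}.
\]
In particular, $m=\Omega(n\log n/\sqrt\kappa)$.
\end{theorem}

The last inequality holds because $2\lambda\mu=2\lambda2^{-\lambda/2}<3$. This
quantity tends to zero as $n$ grows. The fast Walsh--Hadamard algorithm uses
$\frac12n\log_2n$ rotations and no constants, so for that transform the bound is
asymptotically exact at $\kappa=1$.

\section{Damping the Rotation Gates}

\begin{lemma}\label{lem:corr}
Let $U$ be a product, in any order, of $r$ rotation gates and any number of
complex diagonal unitary matrices. Then
\[
|\ip UF|\;\le\;\eta:=n\mu+2r/\lambda .
\]
\end{lemma}

\begin{proof}
For $w\in\C$, multiply the $2\times2$ block of each rotation by $w$, and leave
the diagonal factors alone. Call the resulting factors \emph{damped gates}, and
let $U(w)$ be their product. Then $p(w)=\ip{U(w)}F$ is a polynomial with
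$p(1)=\ip UF$. Put $\rho=1/\sqrt2$, so that $\mu=\rho^\lambda$. Every product
$X$ of damped gates, including the empty product, has two properties.
\begin{enumerate}
\item[(a)] If $|w|=1$, the rows and columns of $X$ have $\ell_2$ norm $1$,
because $X$ is unitary.
\item[(b)] If $|w|=\rho$, the rows and columns of $X$ have $\ell_1$ norm at most
$1$. This holds for a single damped gate because $\rho\sqrt2=1$, and it is
preserved by matrix multiplication.
\end{enumerate}

A damped rotation $G(w)$ on coordinates $i,j$ satisfies
$wG'(w)=(e_ie_i^T+e_je_j^T)\,G(w)$. By the product rule, $wU'(w)$ is therefore a
sum of $2r$ matrices $Xe_ke_k^TY$, where $X$ and $Y$ are products of damped
gates. So $wp'(w)$ is a sum of $2r$ numbers $x^TFy$, where $x$ is a column of
such an $X$ and $y^T$ is a row of such a $Y$. By (a), (b) and \eqref{eq:two},
\[
|wp'(w)|\le2r\quad\text{for }|w|=1,
\qquad\qquad
|wp'(w)|\le2r\rho^\lambda\quad\text{for }|w|=\rho .
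\]
Thus $w^{1-\lambda}p'(w)$ has modulus at most $2r$ on both circles. By the
maximum modulus principle, the same is true on the annulus between them. Also
$|p(\rho)|\le n\mu$ by (b). Hence
\[
|p(1)|\;\le\;|p(\rho)|+\int_\rho^1 2r\,w^{\lambda-1}\,dw
\;\le\;n\mu+2r/\lambda .\qedhere
\]
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

First consider any $\Delta$-integral, algebraically $\kappa$-well conditioned
algorithm with $r$ rotations. Let $M$ be the matrix it computes, and write
$M[z],v,d$ for $M^{(m)}[z],v_m,d_m$. We have
\[
M[\Delta]=M\qquad\text{and}\qquad M[1/\Delta]=M^{-T}.
\]
The second identity holds because the map $X\mapsto X^{-T}$ preserves products,
fixes rotations and inverts constants.

Let $f(z)=\ip{M[z]}F$. When $|z|=1$ the constant gates become diagonal unitary
matrices, so $|f(z)|\le\eta$ by Lemma~\ref{lem:corr}. Both $z^{-v}f(z)$ and
$z^df(1/z)$ are ordinary polynomials, bounded by $\eta$ on the unit circle. By
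the maximum modulus principle, both are bounded by $\eta$ at $z=\Delta$.
Multiplying these two bounds gives
\begin{equation}\label{eq:prod}
\bigl|\ip MF\,\ip{M^{-T}}F\bigr|
\;\le\;\Delta^{v-d}\eta^2\;\le\;\kappa\,\eta^2 .
\end{equation}

Now let $\A$ be the algorithm of Theorem~\ref{thm:main}. Inequality
\eqref{eq:prod} holds for $\A$ even if it is not integral. Indeed, it holds for
each $\A_q$, with $\kappa_q$ in place of $\kappa$ and the same $\eta$, and the
gates of $\A_q$ converge to those of $\A$. Since $M=M^{-T}=F$, we obtain
\[
n\;\le\;\sqrt\kappa\,(n\mu+2r/\lambda).
\]
Finally, every row of $F$ has at least two nonzero entries, because $\mu<1$. So
every coordinate takes part in a rotation, and $n\le2r$. Substituting this on
the right gives $n\le2r\sqrt\kappa\,(\mu+1/\lambda)$, which is the bound of
Theorem~\ref{thm:main}.\qed

\section{Remarks and Future Work}

The proof uses the conditioning hypothesis only at the last step $t=m$. It also
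covers two variants of the setting, neither of which is needed above.

\paragraph{The group algebra description.}
In \cite{Ail16} the algebraic condition number is also described without
rounding. That description amounts to replacing each constant $c$ by $c^s$ and
expanding the final matrix as a finite sum $M(s)=\sum_g C_g\,g^s$, over distinct
$g>0$ with $C_g\ne0$. If $a$ and $b$ are the least and greatest such $g$, the
hypothesis gives $b/a\le\kappa$. Theorem~\ref{thm:main} holds under this
hypothesis too. The function $\varphi(s)=\ip{M(s)}F$ satisfies
$\varphi(\pm1)=n$, and Lemma~\ref{lem:corr} bounds it by $\eta$ on the imaginary
axis. The entire functions $b^{-s}\varphi(s)$ and $a^s\varphi(-s)$ are bounded
on $\operatorname{Re}s\ge0$. A bounded holomorphic function on a closed
half-plane is bounded by its supremum on the boundary line
(Phragm\'en--Lindel\"of), so both are at most $\eta$ at $s=1$. Again
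$n^2\le\kappa\eta^2$.

\paragraph{Clean extra memory.}
Suppose that the algorithm has any number of extra coordinates and maps $(x,0)$
to $(Fx,0)$, as in \cite[Section~5]{AilWC}. Apply Definition~\ref{def:cond} to
the enlarged matrices. Then Theorem~\ref{thm:main} holds unchanged. The matrix
$M$ is block triangular, so $M$ and $M^{-T}$ both have upper left block $F$, and
we run the proof with $F\oplus0$ in place of $F$. This matrix satisfies
\eqref{eq:two}, only $n$ columns contribute to $p(\rho)$, and the first $n$
coordinates must still take part in rotations.

\medskip
Our argument does not cover extra memory that ends in an arbitrary state. It
also does not decide the conjectures of \cite{Ail16}, which ask for $\log\kappa$
in place of $\sqrt\kappa$, for the algebraic and for the ordinary condition
number. It would be interesting to know whether the damping variable can be
used to lower the exponent $1/2$.

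\end{document}
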